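# Robust PCA in High Dimension: The Computational Price of Adaptive Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study outlier-robust PCA when the sample size, the dimension and the rank are all comparable. Suppose all but a fraction $\lambda$ of $n$ points in $\mathbb R^D$ lie in a subspace of codimension $\kappa D$, where $D=\gamma n$ and $\gamma\le\lambda<1/2$. We locate the computational threshold for telling such data from Gaussian data:
$$\kappa^*=\frac1{1+r+(1-\gamma)r^2},\qquad r=\frac{1-\lambda}{\gamma\lambda}.\tag{1}$$
Above $\kappa^*$, a quasi-polynomial-time algorithm succeeds against all outliers. Below $\kappa^*$, every polynomial of degree at most $n^{1/40}$ fails, even when the authentic samples are exactly Gaussian. For independently drawn outliers the threshold is zero. Under the low-degree hypothesis, it follows that the expressed variance of tractable robust PCA stays bounded away from one, however strong the signal, in a regime where exhaustive search is consistent.

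## 1. Introduction

This paper concerns the limits of tractable robust principal component analysis (PCA). Xu et al. (2010) and Feng et al. (2012) considered $n$ observations of dimension $m\approx n$, of which a fraction $\lambda$ are arbitrary. Their algorithms, HR-PCA and DHR-PCA, run in polynomial time and tolerate any $\lambda<1/2$. Performance is measured by the *expressed variance*, the share of the signal that the output subspace captures. Their guarantees concern bounded rank, and they stay below one whenever $\lambda>0$.

No such loss is statistically necessary. For a strong signal, exhaustive search has expressed variance tending to one, even if the rank is a small constant times $n$. Can a tractable algorithm do the same? The average-case lower bounds we know of hide a few directions, which costs nothing in expressed variance once the rank is large. They also draw the outliers independently, whereas the model of HR-PCA and DHR-PCA lets the outliers depend on the authentic samples.

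We show that this dependence changes the answer. Independent outliers cannot hide a constant fraction of the directions from a polynomial-time test. Adaptive outliers can hide the fraction $\kappa^*$ from low-degree polynomials, and a quasi-polynomial-time test detects any larger fraction. To our knowledge, this is the first computational lower bound for robust PCA that requires adaptivity.

Briefly, whiten the data and consider the spectrum of the outliers' share of the covariance. Its $q$-th moment is a polynomial of degree $q$ in the unknown indicator vector of the outliers. A macroscopic change in this moment has size $n$, while efficient methods notice changes of size about $n^{q/4}$. Hence exactly four moments are visible. The number $\kappa^*$ is the largest mass that can be moved to the end of the spectrum without changing those four moments.

## 2. Related Work

Later robust PCA algorithms capture a fraction $1-O(\lambda\log(1/\lambda))$ of the variance for general sub-Gaussian data (Jambulapati et al., 2020; 2024). For subspace recovery, dimension-independent errors are attainable with at least quadratically many samples (Bakshi & Kothari, 2021; Diakonikolas et al., 2023). With nearly linearly many samples, Chen et al. (2025) recover the subspace in time exponential in the rank.

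The closest result is that of Hardt & Moitra (2013). In our notation, their algorithm works when $\kappa>\lambda$, and they give worst-case evidence, based on Small Set Expansion, that this cannot be improved. Tyler's estimator has the same transition (Lerman & Zhang, 2026). We determine the threshold for detection against Gaussian data, which is smaller and depends on the sample size. For example, $\lambda=\gamma=1/4$ gives $\kappa^*=1/121$.

Lower bounds with independent outliers usually rest on moment matching for a hidden direction (Diakonikolas et al., 2017) or on a planted sparse vector (Mao & Wein, 2021). Statistical query bounds do not distinguish adaptive from independent contamination (Blanc et al., 2022). Canonne et al. (2023) separate adaptive from oblivious contamination information-theoretically, for mean testing.

We use the low-degree framework (Hopkins, 2018; Kunisky et al., 2019). Its working hypothesis is that, for natural problems, efficient tests fail when polynomials of degree $n^{\Omega(1)}$ do. The hypothesis has exceptions, including lattice methods (Zadik et al., 2022) and a different instance of subspace recovery (Jia & Vijayaraghavan, 2026). Our theorems are unconditional. Only their reading as hardness for *all* efficient algorithms needs the hypothesis.

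The construction follows the idea of spectrally quiet planting (Bandeira et al., 2020), and its analysis is related to the invariant low-degree calculus of Kunisky et al. (2024). The algorithm uses the Kikuchi matrices of Wein et al. (2019).

## 3. The Threshold and the Algorithm

### 3.1. Problem Setup

Fix rational numbers $0<\gamma\le\lambda<1/2$. Let $n\to\infty$ through values for which $D=\gamma n$ and $t=(1-\lambda)n$ are integers. Constants $c,C>0$ may depend on $\gamma$ and $\lambda$.

**Robust PCA.** There are $t$ authentic samples $\mathbf z_i=A\mathbf x_i+\mathbf n_i\in\mathbb R^m$, with independent $\mathbf x_i\sim\mathcal N(0,I_d)$ and $\mathbf n_i\sim\mathcal N(0,I_m)$. The $\lambda n$ outliers and the order of the points may depend on $A$ and on these samples. A $d$-dimensional subspace with projection $P$ has expressed variance $\mathrm{E.V.}=\|PA\|_F^2/\|A\|_F^2$.

**Subspace detection.** The data are the rows of an $n\times D$ matrix $Y$ of rank $D$. Let $Q$ be an orthonormal basis of its column space, and put $\Pi=QQ^T$.

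- Under the null law $\mathbb P_0$, the projection $\Pi$ is uniformly distributed. This holds for i.i.d. centered Gaussian rows with any nonsingular covariance.
- Under the alternative $H_\kappa$, some $t$ rows lie in a subspace of codimension at least $\kappa D$.

Since $t>D$, exhaustive search solves this problem for every $\kappa>0$.

For a set $T$ of $\lambda n$ rows, let $P_T$ be the coordinate projection, and let $\xi_1,\dots,\xi_D\in[0,1]$ be the eigenvalues of $Q^TP_TQ$. The codimension of the span of the rows outside $T$ is the number of $\xi_j$ equal to one.

Put $v=\lambda(1-\lambda)$ and $b=1-2\lambda$. Define $\mu_0=1$, $\mu_1=0$ and
$$\mu_q=\gamma\sum_{i+j=q-2}\left(v\mu_i\mu_j+b\mu_{i+1}\mu_j-\mu_{i+1}\mu_{j+1}\right).\tag{2}$$
We write
$$p_q=\sum_j(\xi_j-\lambda)^q,\qquad \tau_q=p_q-D\mu_q.$$
Lemma 3 below shows that each $\tau_q$ is $O(1)$ in probability under $\mathbb P_0$.

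### 3.2. A Quiet Contamination

**Lemma 1.** *The largest mass at $s_0=1-\lambda$ of a probability law with moments $\mu_1,\dots,\mu_4$ is $\kappa^*$. It is attained by a law on three points $-\lambda<s_1<s_2<s_0$.*

*Proof.* Let $\mathfrak m$ be the linear functional with $\mathfrak m(s^q)=\mu_q$. By (2),
$$\mu_2=\gamma v,\qquad\mu_3=\gamma^2bv,\qquad\mu_4=2\gamma^2v^2+\gamma^3v(b^2-v).$$
So $1$, $s$ and $h(s)=s^2-\gamma bs-\gamma v$ are orthogonal, with squared norms $1$, $\gamma v$ and $\gamma^2v^2(1-\gamma)$. Since $h(s_0)=(1-\lambda)^2(1-\gamma)$, the polynomial
$$K(s)=1+\frac{s}{\gamma\lambda}+\frac{h(s)}{(\gamma\lambda)^2}$$
satisfies $\mathfrak m(Kf)=f(s_0)$ whenever $\deg f\le2$. In particular $\mathfrak m(K^2)=K(s_0)=1/\kappa^*$, which bounds the mass at $s_0$ by $\kappa^*$.

We have $K(-\lambda)=(1-\gamma)^2/\gamma^2>0$ and $K(0)=1-r<0$. Hence $K$ has two roots $s_1,s_2$ in $(-\lambda,s_0)$. Because $\mathfrak m((s-s_0)Kg)=0$ for $\deg g\le1$, interpolation at $s_0,s_1,s_2$ gives a quadrature rule for $\mathfrak m$ that is exact through degree four. Its weights are the values of $\mathfrak m$ on the squared Lagrange polynomials, so they are positive. The weight at $s_0$ is $\mathfrak m(K)/K(s_0)=\kappa^*$. ∎

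Let $k=\lfloor\kappa^*D\rfloor$. Form a diagonal $D\times D$ matrix $\Xi$ with $k$ entries equal to one. Set the other entries to $\lambda+s_1$ and $\lambda+s_2$ in the proportions of Lemma 1, up to rounding, and add to each of these an independent uniform variable on $[-1/n,1/n]$. Choose $T$ uniformly, and define the two blocks of rows of $Q$ by
$$Q_T=U_1\Xi^{1/2},\qquad Q_{T^c}=U_2(I-\Xi)^{1/2},$$
where $U_1,U_2$ are independent uniform orthonormal $D$-frames.

The law of $\Pi=QQ^T$ is the *planted law* $\mathbb P_1$. For every $\kappa<\kappa^*$ it satisfies $H_\kappa$ once $n$ is large. The small perturbation is not needed in the proofs. It removes the exactly known value of $\operatorname{tr}(P_T\Pi)$, which lattice reduction could exploit.

### 3.3. The Algorithm and the Main Results

We normalize the Gaussian orthogonal ensemble (GOE) to have off-diagonal variance $1/n$. Colons denote Wick products for this ensemble, which are explicit polynomials in the entries. On the space with orthonormal basis $\{e_S:S\subseteq[n]\}$, let $\partial_ae_S=e_{S\setminus\{a\}}$ if $a\in S$, and $\partial_ae_S=0$ otherwise. *Level* $j$ is the span of the sets of size $j$.

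**Algorithm 1** Four-moment test.

**Input:** $\Pi$. Set $L=\lceil\log^7n\rceil$ and $\theta=\sqrt{L(n-L+1)}/n$.

1. Draw the eigenvalues of an $n\times n$ GOE matrix. Assign the largest $D$ to a uniform orthonormal basis of the range of $\Pi$, and the rest to one of its kernel. Call the resulting matrix $W$.
2. For $q=2,3,4$, form
$$M_q=\sum_{a_1,\dots,a_q}{:}W_{a_1a_2}W_{a_2a_3}\cdots W_{a_qa_1}{:}\ \ \partial_{a_1}^T\otimes\partial_{a_2}^T\otimes\partial_{a_3}\otimes\cdots\otimes\partial_{a_q},$$
where each factor acts between levels $L-1$ and $L$.
3. Put $B_1=\sum_a|W_{aa}|$, and $B_q=\theta^{-q}\|M_q\|$ for $q=2,3,4$.
4. Reject the null if $\max_qB_q>n/\log n$.

**Theorem 1.** (Below the Threshold) *Every polynomial $F$ of degree at most $n^{1/40}$ in the entries of $\Pi$ satisfies*
$$|\mathbb E_1F-\mathbb E_0F|\le Cn^{-1/160}\sqrt{\operatorname{Var}_0F}.\tag{3}$$

**Theorem 2.** (Above the Threshold) *Algorithm 1 runs in time $n^{O(\log^7n)}$ and rejects with probability $o(1)$ under $\mathbb P_0$. For fixed $\kappa>\kappa^*$, it rejects every input satisfying $H_\kappa$ with probability $1-o(1)$.*

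**Theorem 3.** (Independent Outliers) *There is a polynomial-time test, depending only on $\Pi$, that rejects with probability $o(1)$ under $\mathbb P_0$ and has the following property. Fix any $\kappa>0$. Let the rows be i.i.d. from $(1-\lambda)\mathcal D_1+\lambda\mathcal D_2$, where $\mathcal D_1$ is supported on a subspace of codimension at least $\kappa D$ and $\mathcal D_2$ is arbitrary. Then the test rejects with probability $1-o(1)$.*

**Theorem 4.** (Expressed Variance) *Let $d=D-k$, $m\ge D$ and $\sigma>0$. There is a randomized map from $\Pi$ to $n$ points in $\mathbb R^m$, computable in time polynomial in $n$ and $m$, with the following properties.*

*(a) Under $\mathbb P_1$ the points follow the robust PCA model, and all $d$ squared singular values of $A$ lie in $[c\sigma^2,\sigma^2]$.*

*(b) Inequality (3) holds for polynomials of degree at most $n^{1/40}$ in the coordinates of the points.*

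*(c) Any algorithm that attains $\mathrm{E.V.}\ge1-c\kappa^*$ on these instances with probability $p$ yields, with polynomial overhead, a test of $\mathbb P_0$ against $\mathbb P_1$ with level $o(1)$ and power at least $p-o(1)$.*

*(d) If $\gamma<1-2\lambda$, exhaustive search attains $\mathrm{E.V.}\ge1-Cm/(\sigma^2n)$ with probability $1-o(1)$.*

The constant in (c) does not depend on $\sigma$. Taking $m=n$ and $\sigma\to\infty$ gives the gap announced in the abstract.

## 4. Proof of Theorem 1

We decompose polynomials on the Grassmannian into irreducible pieces and bound the effect of planting on each piece. Throughout, $1\le\ell\le n^{1/40}$ and $n$ is large.

### 4.1. Harmonic Decomposition

Let $\mathcal T_\ell$ be the space of tensors in $\operatorname{Sym}^\ell(\operatorname{Sym}^2\mathbb R^n)\subset(\mathbb R^n)^{\otimes2\ell}$ all of whose contractions vanish. A tensor $\mathbf F$ defines the polynomial $F(\Pi)=\langle\mathbf F,\Pi^{\otimes\ell}\rangle$. Since $\Pi^2=\Pi$ and $\operatorname{tr}\Pi$ is fixed, a tensor with an identity factor gives a polynomial of lower degree. Hence the constants and $\mathcal T_1,\dots,\mathcal T_\ell$ represent all polynomials of degree at most $\ell$.

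We use the following classical facts (Goodman & Wallach, 2009, Chapters 5, 10 and 12; James & Constantine, 1974; El Samra & King, 1979).

**(F1)** $\mathcal T_\ell=\bigoplus_{\nu\vdash\ell}V_\nu$, where $V_\nu$ is the irreducible $O(n)$-module with diagram $2\nu$. These modules are pairwise non-isomorphic, also for different $\ell$. To project onto $V_\nu$, apply the central idempotent of the symmetric group $S_{2\ell}$ indexed by $2\nu$ and take the traceless part.

**(F2)** $\dim V_\nu\ge(n-4\ell)^{2\ell}/(2\ell)!$. Moreover, $V_\nu$ contains a nonzero tensor supported on the first $2\ell$ coordinates, namely the real or imaginary part of a highest weight vector.

**(F3)** The vectors of $V_\nu$ fixed by $O(T)\times O(T^c)$ form a space of dimension at most one.

**(F4)** Let $L_{ij}$ generate the rotations of the $(i,j)$ plane, and put $\mathcal L=\frac12\sum_{i<j}L_{ij}^2$. On $V_\nu$ it acts as $-(n\ell+e_\nu)$, where $e_\nu=2\sum_i\nu_i(\nu_i-i)$, so that $|e_\nu|\le2\ell^2$. On functions of $\xi$ it acts as $2J^{-1}\sum_j\frac{\partial}{\partial\xi_j}J\xi_j(1-\xi_j)\frac{\partial}{\partial\xi_j}$, where
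$$J=\prod_j\xi_j^{(\lambda n-D-1)/2}(1-\xi_j)^{(t-D-1)/2}\prod_{i<j}|\xi_i-\xi_j|.$$

Let $\Pi$ be uniform of rank $a$. By Schur's lemma, different $V_\nu$ give orthogonal polynomials of mean zero, and $\mathbb EF^2=w_\nu(a)\|\mathbf F\|^2$ on $V_\nu$ for some number $w_\nu(a)$.

**Lemma 2.** *For $a\in\{D,\lambda n\}$, we have $w_\nu(a)\ge\ell!\,\big(a/(16n^2)\big)^\ell$.*

*Proof.* Let $\Pi_0$ be the upper left $2\ell\times2\ell$ corner of $\Pi$. Let $f(\Pi_0)$ be a polynomial of degree at most $j\le\ell$, and let $G$ be its gradient, a symmetric matrix. Differentiating along rotations gives
$$\sum_{i<i'}(L_{ii'}f)^2=4\operatorname{tr}\big(G\Pi_0G(I-\Pi_0)\big).$$
By (F4), the mean of the left side is at most $4nj\,\mathbb Ef^2$.

For a fixed unit vector $u$, the variable $u^T\Pi u$ has a beta law. A net argument therefore gives $\frac a{2n}I\preceq\Pi_0\preceq\frac34I$ outside an event of probability $e^{-cn}$. Off that event, the right side is at least $\frac a{2n}\|G\|_F^2$.

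On a homogeneous space, every member $g$ of an invariant function space of dimension $N$ satisfies $\sup g^2\le N\,\mathbb Eg^2$. For the entries of $G$ we may take $N\le2n^{2\ell}$. So the exceptional event carries at most half of $\mathbb E\|G\|_F^2$, and
$$\mathbb E\|G\|_F^2\le\frac{16n^2j}{a}\,\mathbb Ef^2.$$
Apply this $\ell$ times, starting with the tensor $\mathbf F$ from (F2). The $\ell$-th derivative is $\ell!\,\mathbf F$, so $(\ell!)^2\|\mathbf F\|^2\le\ell!\,(16n^2/a)^\ell\,\mathbb EF^2$. ∎

Let $\mathbf v_{\nu,T}$ be the projection of $P_T^{\otimes\ell}$ onto $V_\nu$. Its squared norm is the sum of $F(P_T)^2$ over an orthonormal basis of $V_\nu$. This sum is the same for all projections of rank $\lambda n$, so averaging gives
$$\|\mathbf v_{\nu,T}\|^2=w_\nu(\lambda n)\dim V_\nu\ge(cn/\ell)^\ell.\tag{4}$$

Replacing $P_T$ by $P_T-\lambda I$ does not change $\mathbf v_{\nu,T}$. For independent uniform $T,T'$, Hoeffding's inequality for sampling without replacement then gives
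$$\sum_{\nu\vdash\ell}\|\mathbb E_T\mathbf v_{\nu,T}\|^2\le\|\mathbb E_T(P_T-\lambda I)^{\otimes\ell}\|^2=\mathbb E\big(|T\cap T'|-\lambda^2n\big)^\ell\le(C\ell n)^{\ell/2}.\tag{5}$$

### 4.2. Bounds on the Zonal Polynomials

The function $\phi_\nu=\langle\mathbf v_{\nu,T},\Pi^{\otimes\ell}\rangle$ depends only on $\xi$. The next lemma shows that matching a few moments makes it small in every degree.

**Lemma 3.** *Let $64\ell^2\le R\le n$. If $|\tau_q|\le R^q$ for $1\le q\le\ell$, then $|\phi_\nu|\le2(2\ell R)^\ell$. Also, $\mathbb E_0\tau_q^2=O(1)$ for each fixed $q$.*

*Proof.* Give $\tau_q$ weight $q$. The functions $\tau_1,\dots,\tau_\ell$ are algebraically independent, since $D\ge\ell$. On polynomials in them, use the submultiplicative norm
$$\Big\|\sum_\alpha c_\alpha\tau^\alpha\Big\|_R=\sum_\alpha|c_\alpha|R^{\operatorname{wt}(\alpha)}.$$
It suffices to bound $\|\phi_\nu\|_R$.

*The top part.* The central idempotent in (F1) is $\frac{\chi(1)}{(2\ell)!}\sum_\pi\chi(\pi)\pi$. By Cauchy–Schwarz, its coefficients have absolute sum at most $\chi(1)\le(2\ell)^\ell$. Each $\langle\pi P_T^{\otimes\ell},\Pi^{\otimes\ell}\rangle$ is a product of traces $\operatorname{tr}(P_T\Pi)^q=\sum_j\xi_j^q$, with total weight $\ell$.

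Taking the traceless part adds an $O(T)\times O(T^c)$-invariant polynomial of degree less than $\ell$. By the first fundamental theorem of invariant theory, this is a polynomial of weight less than $\ell$ in the same traces. Finally, $\sum_j\xi_j^q$ equals $\tau_q$ plus terms of lower weight. Thus $\phi_\nu=\phi_{\rm top}+\phi_{\rm low}$, where $\phi_{\rm top}$ has pure weight $\ell$, $\phi_{\rm low}$ has smaller weight, and
$$\|\phi_{\rm top}\|_R\le(2\ell R)^\ell.$$

*The generator.* Put $g_q=vp_{q-2}+bp_{q-1}-p_q$ for $q\ge2$. Substitution into (F4), after symmetrizing the sum over pairs, gives
$$\mathcal Lp_q=-nq\,p_q+q(q-1)g_q+q\sum_{i+j=q-2}\big(vp_ip_j+bp_{i+1}p_j-p_{i+1}p_{j+1}\big),$$
$$\mathcal L(p_qp_{q'})-p_q\mathcal Lp_{q'}-p_{q'}\mathcal Lp_q=4qq'\,g_{q+q'}.$$
For $q=1$ the first formula reads $\mathcal Lp_1=-np_1$. Now insert $p_q=D\mu_q+\tau_q$. By (2), the terms containing $D^2$ cancel against $-nqD\mu_q$.

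To bound the rest, note that $|\mu_q|\le4^q$. Indeed, if a partial sum $u$ of $\sum_{q\ge1}|\mu_q|4^{-q}$ is at most $1/4$, then (2) bounds the next one by $(1+u)^2/16+u(1+u)/4+u^2\le1/4$. Consequently,
$$\|p_j\|_R\le R^j+n4^j,\qquad\|p_ip_j-D^2\mu_i\mu_j\|_R\le R^{i+j}\big(1+n(4/R)^i+n(4/R)^j\big).$$
So $g_q$ has norm at most $15nR^{q-1}$. The same holds for each of the $q-1$ summands in $\mathcal Lp_q$, once its $D^2$ term is removed.

Let $\mathcal W$ multiply each monomial by its weight. The product rule gives $\mathcal L=-n\mathcal W+\mathcal E$, where
$$\|\mathcal E\tau^\alpha\|_R\le\frac{30nw^2}{R}\,\|\tau^\alpha\|_R,\qquad w=\operatorname{wt}(\alpha).\tag{6}$$
Here we used $2\sum_iq_i^2+4\sum_{i<j}q_iq_j=2w^2$, where the $q_i$ are the weights of the factors of $\tau^\alpha$. The operator $\mathcal E$ does not increase weight.

*The lower part.* By (F4), $n(\ell-\mathcal W)\phi_\nu=-(\mathcal E+e_\nu)\phi_\nu$. Therefore
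$$\|\phi_{\rm low}\|_R\le\frac{32\ell^2}{R}\|\phi_\nu\|_R\le\frac12\|\phi_\nu\|_R,$$
and $\|\phi_\nu\|_R\le2\|\phi_{\rm top}\|_R$. This proves the first claim.

For the second, take $\ell=2q$ and $R=64\ell^2$. Since $\mathbb E_0\mathcal L\tau^\alpha=0$, inequality (6) shows that $|\mathbb E_0\tau^\alpha|/R^{\operatorname{wt}(\alpha)}$, over weights at most $\ell$, is largest at the constant monomial. Hence $\mathbb E_0\tau_q^2\le R^{2q}$. ∎

### 4.3. Combining the Bounds

For the planted spectrum, Lemma 1 gives $|\tau_q|\le C$ for $q\le4$. For $q\ge5$ we have $|\tau_q|\le n(1+4^q)$. So Lemma 3 applies with $R=5n^{1/5}$.

Given $T$, the planted law is invariant under $O(T)\times O(T^c)$. By (F3), the projection of $\mathbb E_1[\Pi^{\otimes\ell}\mid T]$ onto $V_\nu$ is a multiple of $\mathbf v_{\nu,T}$. Pairing with $\mathbf v_{\nu,T}$ identifies the multiple, which does not depend on $T$. Hence the projection of $\mathbb E_1\Pi^{\otimes\ell}$ is
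$$\mathbf g_\nu=\frac{\mathbb E\,\phi_\nu(\Xi)}{\|\mathbf v_{\nu,T}\|^2}\ \mathbb E_T\mathbf v_{\nu,T}.$$
Lemmas 2 and 3, together with (4) and (5), give
$$\sum_{\nu\vdash\ell}\frac{\|\mathbf g_\nu\|^2}{w_\nu(D)}\le4(2\ell R)^{2\ell}\Big(\frac{C\ell}n\Big)^{2\ell}(C\ell n)^{\ell/2}\Big(\frac{Cn}\ell\Big)^\ell\le\Big(\frac{C\ell^{7/2}R^2}{\sqrt n}\Big)^\ell\le(Cn^{-1/80})^\ell.$$
If $F$ has components $\mathbf F_\nu$, then $\mathbb E_1F-\mathbb E_0F=\sum_\nu\langle\mathbf F_\nu,\mathbf g_\nu\rangle$ and $\operatorname{Var}_0F=\sum_\nu w_\nu(D)\|\mathbf F_\nu\|^2$. Cauchy–Schwarz and summation over $\ell$ prove (3). ∎

## 5. Proof of Theorem 2

The running time follows from the sizes of the matrices $M_q$. Put
$$Z_q(T)=\sum_{a_1,\dots,a_q\in T}{:}W_{a_1a_2}\cdots W_{a_qa_1}{:}\,.$$

### 5.1. Validity of the Certificates

**Lemma 4.** *For all $W$, $T$ and $q\le4$, we have $|Z_q(T)|\le B_q$. Under $\mathbb P_0$, $\mathbb EB_q\le Cn\log^2n/\sqrt L$.*

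*Proof.* The case $q=1$ is immediate. For $u\in\{\pm1\}^n$, let $u^{(j)}$ be the unit vector on level $j$ with entries proportional to $\prod_{a\in S}u_a$. Then $\langle u^{(L-1)},\partial_au^{(L)}\rangle=\theta u_a$. Testing $M_q$ on tensor products of such vectors bounds the associated $q$-linear form by $B_q$ on sign vectors. By multilinearity the bound extends to the indicator of $T$.

Under $\mathbb P_0$, the matrix $W$ is GOE. Write $W=q^{-1/2}\sum_{h\le q}W^{(h)}$ with independent copies $W^{(h)}$. For any entries $e_1,\dots,e_q$,
$$\mathbb E\big[W^{(1)}_{e_1}\cdots W^{(q)}_{e_q}\mid W\big]=q^{-q/2}\,{:}W_{e_1}\cdots W_{e_q}{:}\,.$$
Also $W^{(1)}=(G+G^T)/\sqrt{2n}$ for a standard Gaussian matrix $G$. By Jensen's inequality, it suffices to bound the expected norm of
$$n^{-1/2}\sum_{a,a'}G_{aa'}\,\partial_a^T\otimes\partial_{a'}^T\otimes N_{aa'}.$$
For $q=2,3,4$ respectively, $N_{aa'}$ is
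$$W^{(2)}_{a'a},\qquad\sum_iW^{(2)}_{a'i}W^{(3)}_{ia}\,\partial_i,\qquad\sum_{i,j}W^{(2)}_{a'i}W^{(3)}_{ij}W^{(4)}_{ja}\,\partial_i\otimes\partial_j.$$

Condition on the copies with $h\ge2$. For $d_1\times d_2$ matrices $X_i$ and independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum g_iX_i\Big\|\le\sqrt{2\mathsf v\log(d_1+d_2)},\qquad\mathsf v=\max\Big\{\Big\|\sum X_i^TX_i\Big\|,\Big\|\sum X_iX_i^T\Big\|\Big\}$$
(Tropp, 2015, Theorem 4.1.1). Here the logarithm is $O(L\log n)$. Since $\partial_a^T\partial_a$ and $\partial_a\partial_a^T$ are complementary diagonal projections,
$$n\mathsf v\le\max\Big\{\Big\|\sum_{a,a'}N_{aa'}^TN_{aa'}\Big\|,\ \max_{|S|=|S'|=L}\Big\|\sum_{a\in S,a'\in S'}N_{aa'}N_{aa'}^T\Big\|\Big\}.\tag{7}$$
Let $\omega$ be the maximum of $1$, all $\|W^{(h)}\|^2$ and all $n(W^{(h)}_{ij})^2$, for $h\ge2$. Then $\mathbb E\omega^{3/2}\le C\log^{3/2}n$. For $q=2$, (7) is at most $n\omega$.

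For $q=3,4$, note that $\sum_i\partial_i^T\partial_i\preceq LI$ on levels at most $L$. Sum over $a$ and $a'$ using the operator norms of the two outer matrices. This bounds the first term of (7), on any such levels, by $\omega^2L$ for $q=3$ and by $\omega^3L^2/n$ for $q=4$.

For the second term, use the identity $\partial_i\partial_j^T=\delta_{ij}(I-2\partial_i^T\partial_i)+\partial_j^T\partial_i$. As block matrices indexed by $(i,j)$, it gives
$$0\preceq[\partial_i\partial_j^T]\preceq[\delta_{ij}I+\partial_j^T\partial_i].$$
Thus $N=\sum c_i\partial_i$ satisfies $NN^T\preceq\|c\|^2I+N^TN$. Taking tensor squares, $N=\sum c_{ij}\partial_i\otimes\partial_j$ satisfies
$$NN^T\preceq\big(\|c\|_F^2+2L\|c\|_{\rm op}^2\big)I+N^TN.$$
For $q=3$ we have $\|c\|^2\le\omega^2/n$. For $q=4$ we have $\|c\|_F^2\le\omega^3/n$ and $\|c\|_{\rm op}^2\le\omega^3/n^2$.

In all three cases, then, $\mathsf v\le4\omega^3(L/n)^{q-2}$. Since $\theta^2\ge L/(2n)$, the lemma follows. ∎

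By Markov's inequality, Algorithm 1 rejects with probability $O(\log^{-1/2}n)$ under $\mathbb P_0$.

### 5.2. Power of the Test

Let $h_q=n^{-1}\operatorname{tr}(P_TW)^q$. Expanding the Wick products shows that, up to $o_P(1)$, the values $Z_q(T)/n$ for $q=1,\dots,4$ are
$$h_1,\qquad h_2-\lambda^2,\qquad h_3-3\lambda h_1,\qquad h_4-4\lambda h_2-2h_1^2+2\lambda^3.\tag{8}$$

**Lemma 5.** *There are $\rho>0$ and polynomials $\Psi_q$, depending only on $\gamma,\lambda$, such that for $q\le4$, uniformly in $\Pi$ and $T$,*
$$h_q=\rho^q\tau_q/n+\Psi_q(\tau_1/n,\dots,\tau_{q-1}/n)+o_P(1).$$

*Proof.* Write $W=\alpha_nI+\rho_n\Pi+W_1+W_2$, where $W_1$ and $W_2$ are traceless and live on the range and the kernel of $\Pi$. By the semicircle law, $\alpha_n$ and the spectral laws of $W_1,W_2$ converge, and $\rho_n\to\rho>0$. Given their spectra, $W_1$ and $W_2$ are independently and uniformly rotated.

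Expand $h_q$. The words containing neither $W_1$ nor $W_2$ give $\rho_n^q\,n^{-1}\sum_j\xi_j^q$, plus a combination of lower moments.

A word containing $W_1$ has the form $W_1X_1\cdots W_1X_j$ on the range of $\Pi$, where each $X_i$ contains a letter $P_T$. Asymptotic freeness (Collins & Śniady, 2006) expresses its normalized trace, up to $o_P(1)$, as a sum over noncrossing partitions (Nica & Speicher, 2006, Theorem 14.4). Each term is a product of free cumulants of $W_1$ and normalized traces of subproducts of the $X_i$. The full product $X_1\cdots X_j$ has coefficient $(\operatorname{tr}W_1/D)^j=0$. Every remaining trace has fewer letters $P_T$.

The same argument applies to $W_2$. Induction on the number of letters $P_T$ shows that these words contribute a polynomial in the moments of order less than $q$. ∎

Under $\mathbb P_0$, Lemmas 3 and 4 show that $\tau_q/n$ and $Z_q(T)/n$ tend to zero. So all the expressions in (8) vanish at $h_q=\Psi_q(0)$.

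Now take any sequence of inputs satisfying $H_\kappa$ with $\kappa>\kappa^*$, and let $T$ be the set of outliers. Pass to a subsequence along which the empirical law of the $\xi_j-\lambda$ converges. The limit has mass at least $\kappa$ at $s_0$. By Lemma 1, there is a first $q\le4$ with $\tau_q/n\to\zeta\ne0$.

Lemma 5 and (8) give $Z_q(T)/n\to\rho^q\zeta$ in probability. By Lemma 4, the test rejects with probability tending to one. Every sequence of inputs has such a subsequence, so the convergence is uniform. ∎

## 6. Proofs of Theorems 3 and 4

### 6.1. Independent Outliers

Whiten the second half of the rows by the second-moment matrix of the first half, and reject if that matrix is singular. Call the resulting vectors $u_i$. Accept exactly when both of the following hold:

1. The second-moment matrix of the $u_i$ has spectrum in $[c_0,C_0]$.
2. $\big|\sum_{i\ne j}a_ia_j\langle u_i,u_j\rangle^2\big|\le n^{1.8}\|a\|^2$ whenever $\sum_ia_i=0$.

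Both are eigenvalue computations. Both are unchanged by invertible linear maps of the data, so they depend only on $\Pi$. We condition on the first half.

*The null.* We may take the rows to be standard Gaussian. Then $u_i\sim\mathcal N(0,\Lambda)$. Since $\gamma<1/2$, with high probability $cI\preceq\Lambda\preceq CI$, and the first condition holds for suitable $c_0,C_0$.

Write $\langle u_i,u_j\rangle^2=H_{ij}+r_i+r_j$ for $i\ne j$, where $H_{ij}=\langle u_iu_i^T-\Lambda,u_ju_j^T-\Lambda\rangle$, and set $H_{ii}=0$. With high probability all $|r_i|\le Cn$, and these terms contribute only $-2\sum_ia_i^2r_i$.

The covariance operator $\mathcal C$ of $uu^T$ has bounded norm. In $\mathbb E\operatorname{tr}H^4$, distinct indices contribute at most $n^4\operatorname{tr}\mathcal C^4\le Cn^6$. The other terms contribute at most $Cn^3\,\mathbb EH_{12}^4\le Cn^7$, by Gaussian hypercontractivity. Hence $\|H\|=O_P(n^{7/4})$, and the second condition holds.

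*The alternative.* Condition also on the labels. With high probability both classes have $\Theta(n)$ members. Let $\psi=uu^T\mathbf 1\{\|u\|^2\le C_0n\}$, with class means $\Sigma_1,\Sigma_2$. Whenever the first condition holds, no point is truncated. Let $E$ project onto the orthogonal complement of the whitened support of $\mathcal D_1$, so that $\operatorname{rank}E\ge\kappa D$.

If some $\|\Sigma_j\|\ge n^{1/4}$, or if $\operatorname{tr}(E\Sigma_2)\le c_0\kappa D/2$, Chebyshev's inequality shows that the first condition fails with high probability.

Otherwise $\Delta^2:=\|\Sigma_1-\Sigma_2\|_F^2\ge c\kappa^2n$ and $\|\Sigma_j\|_F^2\le Cn^{5/4}$. Since $0\le\langle\psi,\psi'\rangle\le Cn^2$, independent copies satisfy $\mathbb E\langle\psi,\psi'\rangle^2\le Cn^{13/4}$. In particular, the covariance operator of $\psi$ in each class has norm at most $Cn^{13/8}$.

Take $a_i$ to be the reciprocal of the class size, with opposite signs on the two classes. Then $U=\sum_{i\ne j}a_ia_j\langle\psi_i,\psi_j\rangle$ has mean $\Delta^2-O(n^{1/4})$. Its linear part has variance $O(n^{5/8}\Delta^2)$, and its degenerate part has variance $O(n^{5/4})$. Thus $U\ge\Delta^2/2$ with high probability. Since $\|a\|^2=O(1/n)$, one of the two conditions fails. ∎

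### 6.2. Bounds on the Expressed Variance

We need one estimate. Let a standard Gaussian matrix have at most $n$ rows and at most $D$ columns, and let $N\ge D+\delta n$. Then, with high probability,
$$\text{every submatrix of $N$ rows has least singular value at least }c_\delta\sqrt n.\tag{9}$$
Indeed, the norm of the matrix is at most $3\sqrt n$ with high probability. On that event, an $\epsilon$-net bounds the probability of a singular value below $\epsilon\sqrt n$ by $2^n(3/\epsilon)^D(C_\delta\epsilon)^N$. This tends to zero for small $\epsilon$.

*The map.* Given $\Pi$, draw a uniform orthonormal basis $Q$ of its range and an independent standard Gaussian $t\times D$ matrix $G$. Put
$$Y=Q\,(G^TG)^{1/2}.$$
Pad the rows with zeros to length $m$, multiply them by $\sigma$, and add independent $\mathcal N(0,I_m)$ noise.

*(a)* Condition on $T$ and $\Xi$. Under $\mathbb P_1$,
$$Y_{T^c}=U_2(I-\Xi)^{1/2}V(G^TG)^{1/2},$$
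with $V$ uniform in $O(D)$. Compare this with $G'(I-\Xi)^{1/2}V'$, where $(G',V')$ is a copy of $(G,V)$. Both laws are invariant under left and right rotations. In both, the squared singular values are distributed as the eigenvalues of $(I-\Xi)^{1/2}G^TG(I-\Xi)^{1/2}$. Hence the laws coincide, and we may couple the two matrices to be equal.

Given $V'$, the rows outside $T$ are therefore i.i.d. Gaussian. They follow the model with $AA^T=\sigma^2V'^T(I-\Xi)V'$, padded with zeros. This matrix has rank $d$, and its nonzero eigenvalues lie in $[c\sigma^2,\sigma^2]$ because $s_2<s_0$. The other rows are legitimate adaptive outliers.

*(b)* Average the polynomial over the noise, over $G$ and over the choice of basis. The result is an $O(D)$-invariant polynomial in $Q$, hence a polynomial in $\Pi$ of no larger degree. Averaging preserves both means and does not increase the variance, so Theorem 1 applies.

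*(c)* Given the output subspace, let $\mathcal R$ be the sum of the $t$ smallest squared distances from the padded rows of $Y$ to it. Under $\mathbb P_1$, with high probability,
$$\mathcal R\le\|G'\|^2\operatorname{tr}(I-\Xi)\,(1-\mathrm{E.V.})\le9nD\,(1-\mathrm{E.V.}).$$
Under $\mathbb P_0$, the basis $Q$ is distributed as $H(H^TH)^{-1/2}$ for a standard Gaussian $n\times D$ matrix $H$. Apply (9) to $H$ and to $G$, using $t-D\ge(1-2\lambda)n$. Every $t$ rows of $Y$ then have all $D$ squared singular values at least $c_1n$. By the Eckart–Young theorem, $\mathcal R\ge c_1nk$ for every $d$-dimensional subspace. Rejecting when $\mathcal R<c_1nk$ proves the claim for any $c<c_1/18$.

*(d)* Choose $t$ observations and a $d$-dimensional subspace that minimize the sum of squared distances. The authentic samples and the true subspace give at most $2nm$ with high probability. The chosen observations include at least $(1-2\lambda)n$ authentic samples. Let $P$ project onto the chosen subspace. Applying (9) to the $\mathbf x_i$, and then the triangle inequality, gives
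$$c\sqrt n\,\|(I-P)A\|_F\le2\sqrt{2nm}.$$
Since $\|A\|_F^2\ge c\sigma^2n$, the claim follows. ∎

## 7. Conclusions

At proportional rank, four spectral moments determine when outliers can conceal a subspace. This gives the explicit threshold (1), separates adaptive from independent outliers, and shows, under the low-degree hypothesis, that tractable robust PCA must lose a constant share of the expressed variance. Our threshold is sharp for detection. The exact optimal expressed variance remains open, as does a polynomial-time version of Algorithm 1.
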